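# Minimizing the Exclusion Restrictions Needed to Adjust for Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy variables remove unmeasured confounding at the price of exclusion restrictions, that is, edges that must be absent from the causal graph. In a linear model with $q$ confounders that affect every observed variable, the estimator of Xie et al. (2024) uses $q^2+2q$ restrictions, and their rank-based selection of proxies uses at least $q^2+4q+2$. In this paper, we determine how far any method based on second-order statistics can lower these numbers. We first show that, when the graph is known, identifying $s$ effects up to finitely many values takes exactly
$$q\cdot\min\{\,q+s+1,\ (q+1)/2+r\,\}$$
restrictions, where $r$ is the least integer with $r\ge s+1$ and $\binom r2\ge q+s$. For a single effect, we then show that not knowing the graph costs exactly one more restriction. The resulting minimum is $q^2/2+\sqrt2\,q^{3/2}+O(q)$, so the existing requirements can be halved asymptotically, and no more. For a single effect, proxy pairs and rank constraints are optimal if and only if $q\le7$.

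## 1. Introduction

Causal effects cannot be learned from observational data without assumptions, and many of these assumptions say that one variable does not affect another. An instrumental variable, for example, must not affect the outcome directly. The classical order condition for simultaneous equations states how many exclusions of this kind are needed.

Proximal causal learning applies even when every observed variable is confounded, so that no instrument exists (Kuroki & Pearl, 2014; Miao et al., 2018). It relies on a negative control exposure (NCE) and a negative control outcome (NCO), which are again defined by exclusions. Because these are hard to justify, later work tests them (Kummerfeld et al., 2022) or allows some of them to fail (Yu et al., 2025).

Recently, Xie et al. (2024) studied linear models with multiple treatments and $q$ confounders. They extended the proxy estimator to this setting and gave rules that select valid proxies from data. The number of restrictions they need is quadratic in $q$, because every NCE must be nonadjacent to every NCO. Other sufficient conditions include null treatments (Miao et al., 2023) and latent-factor half-trek criteria (Barber et al., 2022; Hochsprung et al., 2026). This raises the question of whether a better graph or formula could manage with far fewer restrictions.

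The known necessary conditions compare the number of parameters with the number of covariances (Ledermann, 1937; Leung et al., 2016; Barber et al., 2022). They concern identification of *all* coefficients. The proximal graph can violate this count and still identify the effect of interest, so the count does not answer the question. To our knowledge, the minimum for selected effects has not been determined before. We make the following contributions:

1. We find the exact number of restrictions needed to identify $s$ effects under $q$ confounders when the graph is known, for all $q$ and $s$.
2. We find the exact number needed to certify one effect when the graph is unknown, both for rank constraints and for arbitrary second-order methods.
3. We list all cases in which proxies are optimal, and construct optimal graphs in the other cases.

The lower bounds hold for every acyclic graph and any number of treatments.

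## 2. Preliminaries

### 2.1. Notations

Let $\mathcal G$ be a directed acyclic graph (DAG) on the observed variables. An **exclusion restriction** is a pair of variables that are not adjacent in $\mathcal G$. These pairs are the edges of an undirected **exclusion graph** $H(\mathcal G)$, and $\mu(\mathcal G)$ is their number.

We write $\Sigma_{\mathbf A,\mathbf B}$ for a cross-covariance matrix, $\mathrm{Sym}_m$ for the real symmetric $m\times m$ matrices, and $K_{a,b}$ for the complete bipartite graph. We set $\langle S,T\rangle=\operatorname{tr}(S^\top T)$ and $x_+=\max(x,0)$. For $q,s\ge1$, define
$$r(q,s)=\min\Big\{r\ge s+1:\binom r2\ge q+s\Big\},\qquad \nu(q,s)=q\cdot\min\Big\{q+s+1,\ \frac{q+1}2+r(q,s)\Big\}.$$

### 2.2. Proximal Causal Learning

Let $\mathbf U$ be the confounders. Sets $\mathbf Z$ and $\mathbf W$ are a valid NCE and NCO for $X_k\to Y$ if $\mathbf Z\perp\!\!\!\perp Y\mid(\mathbf U,X_k)$ and $\mathbf W\perp\!\!\!\perp(X_k,\mathbf Z)\mid\mathbf U$. Read graphically, these conditions forbid every edge between $\{X_k\}\cup\mathbf Z$ and $\{Y\}\cup\mathbf W$ except $X_k\to Y$.

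The estimator of Xie et al. (2024, Proposition 2) takes $|\mathbf Z|=|\mathbf W|=q$, and so needs $q^2+2q$ restrictions. Their Assumption 2 adds a variable that is adjacent to none of these $2q+2$ variables, for a total of $q^2+4q+2$. Their Assumption 3 instead takes $|\mathbf Z|=|\mathbf W|=q+1$, for a total of $q^2+4q+3$.

### 2.3. Model Definition

We use the model of Xie et al. (2024). Let $\mathbf V=(X_1,\dots,X_p,Y)^\top$ and $m=p+1$. In every DAG that we consider, $Y$ has no children. The data follow
$$\mathbf V=B\mathbf V+C\mathbf U+\varepsilon,$$
where $B_{ij}=0$ unless $j\to i$ in $\mathcal G$, and $C\in\mathbb R^{m\times q}$. The confounders are normalized to have identity covariance. The noise is independent of $\mathbf U$ and has a positive diagonal covariance $\Omega$.

With $A=(I-B)^{-1}$, the covariance of $\mathbf V$ is
$$\Sigma=\Gamma+LL^\top,\qquad \Gamma=A\Omega A^\top,\qquad L=AC. \tag{1}$$
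We take $\theta=(B,\Omega,L)$ as the parameter. Almost every (a.e.) $\theta$ is rank-faithful and has no zero entry in $C$. The direct effect of $X_k$ on $Y$ is $\beta_k=B_{mk}$, and the total effect is $\tau_k=A_{mk}$.

**Definition 1 (Identifiable).** A function of $B$ is *identifiable* in $\mathcal G$ if, for a.e. $\theta$, it takes finitely many values on the parameters of $\mathcal G$ that have covariance $\Sigma(\theta)$.

A lower bound for this weak notion also applies to unique identification. For an unknown graph we follow the output format of Xie et al. (2024), in which a method may decline to answer.

**Definition 2 (Certifiable).** Fix $p,q,k$. A *procedure* maps each covariance matrix to a real number or to NA. It is *sound* if, for every DAG and a.e. parameter of that DAG, it returns $\tau_k$ or NA. The effect $\tau_k$ is *certifiable* in $\mathcal G$ if some sound procedure returns a number for a.e. parameter of $\mathcal G$.

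Sound procedures can be merged, so a single procedure serves all graphs in which $\tau_k$ is certifiable.

**Goal.** We seek the smallest $\mu(\mathcal G)$, over all $p$ and all $\mathcal G$, at which effects become identifiable or certifiable.

**Remark 1.** For Gaussian data, $\Sigma$ determines the distribution, so our lower bounds apply to all methods. They do not apply to methods that exploit independent non-Gaussian sources, for which one proxy can suffice (Tramontano et al., 2025).

## 3. Exclusion Graphs and Stresses

In this section, we state the extremal result behind our lower bounds. All proofs are given in Appendix A.

***A Motivating Example:*** Let $q=1$, and suppose that no edge joins $\{X_1,X_2\}$ to $\{X_3,Y\}$. The four covariances between these sets depend on $L$ alone, and they satisfy a tetrad equation. The gradient of this equation is a symmetric matrix that is supported on the four missing edges and annihilates $L$. We will show that every identified effect gives rise to such a matrix.

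**Definition 3 (Stress).** Let $H$ be a simple graph on $m$ vertices, and let $L\in\mathbb R^{m\times q}$. A *stress* is a matrix $S\in\mathrm{Sym}_m$ such that $SL=0$ and $S_{ij}=0$ whenever $ij$ is not an edge of $H$. In particular, $S$ has zero diagonal. We say that $H$ *carries $s$ stresses* if, for every $L$, the stresses form a space of dimension at least $s$.

The notion comes from rigidity theory and matrix completion (Connelly, 2005; Singer & Cucuringu, 2010). We begin with a bound for arbitrary spaces of matrices.

**Lemma 1.** *Let $\mathcal S\subseteq\mathrm{Sym}_m$ be a linear space, and let $L\in\mathbb R^{m\times q}$ minimize the dimension of $\mathcal N=\{S\in\mathcal S:SL=0\}$. If the columns of the matrices in $\mathcal N$ span a space of dimension $d\ge1$, then*
$$\dim\mathcal S\ \ge\ \dim\mathcal N+qd+\binom{q+1}2 .$$

Thus a stress of high rank needs many edges. The main difficulty is to show that, because of the zero diagonal, a stress of low rank needs many edges too.

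**Lemma 2.** *Suppose that $r(q,s)\ge s+2$, which always holds for $s=1$. Then every graph that carries $s$ stresses has at least $\nu(q,s)+s$ edges. If $s=1$ and $q\in\{1,2,3,4,6\}$, equality holds only for $K_{q+1,q+1}$ together with isolated vertices.*

## 4. Identifiability with a Known Graph

We first consider an analyst who knows which edges are absent.

**Theorem 1 (Known Graph).** *Let $q,s\ge1$.*

*(a) If $X_1,\dots,X_s$ are parents of $Y$, and their direct effects (or their total effects) are identifiable in $\mathcal G$, then $\mu(\mathcal G)\ge\nu(q,s)$.*

*(b) There is a DAG with $\mu(\mathcal G)=\nu(q,s)$ in which $s$ parents of $Y$ have identifiable direct effects. For $s=1$, the total effect is identifiable as well.*

*(c) If $\mu(\mathcal G)<\nu(q,1)$, then no nonconstant polynomial in the edge coefficients is identifiable in $\mathcal G$.*

Part (c) covers direct, total and path-specific effects between any two variables. The first term in the minimum defining $\nu(q,s)$ is the cost of the *proximal design*, in which $s$ treatments share $q$ NCEs and $q$ NCOs. Comparing the two terms gives the following.

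**Corollary 1 (Optimality of Proxies).** *The proximal design uses the fewest possible restrictions exactly in the following cases:*

- *$q=1$;*
- *$s=1$ and $q\le7$;*
- *$s=2$ and $q\in\{2,3,5\}$.*

*Moreover, let $q\in\{1,2,3,4,6\}$, and suppose that the effect of an edge $X_1\to Y$ is identifiable with $q^2+2q$ restrictions. Then the restrictions are exactly the missing edges of Section 2.2, for some sets $\mathbf Z$ and $\mathbf W$ of size $q$.*

## 5. Identifiability with an Unknown Graph

### 5.1. Certification with Rank Constraints

The second-order rules of Xie et al. (2024) return a number only after they find a rank-deficient submatrix. The next result gives the limit of every such rule.

**Proposition 1.** *If a minor of $\Sigma$ vanishes for all parameters of $\mathcal G$, then $H(\mathcal G)$ contains $K_{q+1,q+1}$, and so $\mu(\mathcal G)\ge(q+1)^2$. Conversely, there is a DAG with $\mu(\mathcal G)=(q+1)^2$ in which one vanishing minor certifies that $\tau_1=0$.*

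### 5.2. Certification with Arbitrary Second-Order Statistics

Covariance constraints need not be minors (Drton et al., 2007), and the other constraints can be cheaper. We use the null-treatment graph of Miao et al. (2023), but with fewer than the $2q+1$ treatments that their condition for linear factor models requires. When it has no edges, this graph is the factor model below the Ledermann bound (Bekker & ten Berge, 1997). Here we must also rule out every competing DAG.

**Lemma 3.** *Let $r\ge4$, $0\le e\le r-2$, and $q+e<\binom r2$. Let $\mathcal G$ have $m=q+r$ vertices and only the edges $X_i\to Y$ for $i\le e$. Then every total effect is certifiable in $\mathcal G$.*

**Example 1.** Let $q=8$. Take one treatment $X_1\to Y$ and eleven variables that are affected only by the confounders. Lemma 3 applies with $r=5$ and $e=1$, so $\tau_1$ is certifiable from 77 restrictions. This graph has no NCE and NCO of size 8, and by Proposition 1 it entails no rank deficiency. Assumption 2 of Xie et al. needs 98 restrictions. By the next theorem, no method succeeds with 76.

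**Theorem 2 (Unknown Graph).** *Let $q\ge1$.*

*(a) If $\mu(\mathcal G)\le\nu(q,1)$, then every sound procedure, for every treatment, returns NA at a.e. parameter of $\mathcal G$.*

*(b) There is a DAG with $\mu(\mathcal G)=\nu(q,1)+1$ in which $\tau_1$ is certifiable.*

*(c) For $q\ge7$, the effect in (b) can be taken nonzero unless $q+1$ is a triangular number. In that case, $q+1$ further restrictions suffice for a nonzero effect.*

Since $r(q,1)=\sqrt{2q}+O(1)$, the minimum is $q^2/2+\sqrt2\,q^{3/2}+O(q)$. The table compares the three counts.

| Number of confounders $q$ | 1 | 2 | 4 | 7 | 8 | 20 | 100 |
|---|---|---|---|---|---|---|---|
| Xie et al. (2024), Assumption 2 | 7 | 14 | 34 | 79 | 98 | 482 | 10402 |
| Minimum with rank constraints | 4 | 9 | 25 | 64 | 81 | 441 | 10201 |
| Minimum with any procedure | 4 | 9 | 25 | 64 | 77 | 351 | 6551 |

**Remark 2.** By the Jacobian criterion, the entries $(LL^\top)_{ij}$ for $ij\in H$ are algebraically dependent exactly when $H$ carries a stress. Lemma 2 and the graphs above therefore show that the fewest covariances appearing in an invariant of the $q$-factor model is $\nu(q,1)+1$. Off-diagonal minors attain this number if and only if $q\le7$.

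## 6. Conclusion

We have determined how many exclusion restrictions second-order statistics need in order to adjust for $q$ unmeasured confounders. The quadratic cost of proxy methods is unavoidable. For one effect, the extended proxy estimator is optimal up to seven confounders, and asymptotically it uses twice as many restrictions as necessary.

Our results concern population covariances, and we do not give an efficient estimator for the graphs of Lemma 3. When $q\le6$ or $q+1$ is triangular, our optimal graph for Theorem 2 certifies a zero effect. The exact cost of certifying a nonzero effect remains open in those cases.

## A. Proofs

We first collect some standard facts. A tuple of reals is *generic* if it is algebraically independent over $\mathbb Q$. Almost every tuple is generic. A matrix whose entries are polynomials over $\mathbb Q$ attains its maximal rank at every generic point.

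Write $\mathrm{td}(a\mid b)$ for the transcendence degree of $\mathbb Q(a,b)$ over $\mathbb Q(b)$. It satisfies $\mathrm{td}(a,b)=\mathrm{td}(b)+\mathrm{td}(a\mid b)$. If a vector $a$ lies in a $t$-dimensional subspace defined over $\mathbb Q(b)$, then $\mathrm{td}(a\mid b)\le t$. The inequality is strict if $a$ is also a zero of a polynomial over $\mathbb Q(b)$ that does not vanish on the whole subspace.

Finally, any assignment of real values to a generic tuple extends to a derivation $\partial:\mathbb R\to\mathbb R$, that is, an additive map obeying the product rule.

### A.1. Proof of Lemma 1

Let $\mathcal I=\{SL:S\in\mathcal S\}$, so that $\dim\mathcal S=\dim\mathcal N+\dim\mathcal I$. Fix $S\in\mathcal N$ and $M\in\mathbb R^{m\times q}$. The kernel has constant dimension near $L$. Hence there is a smooth curve $S(t)\in\mathcal S$ with $S(0)=S$ and $S(t)(L+tM)=0$. Differentiating once and twice at $t=0$ gives
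$$S'L=-SM,\qquad L^\top S''L=-2L^\top S'M=2M^\top SM .$$

By the first identity, $\mathcal I$ contains all the matrices $SM$. They span a space of dimension $qd$, which is annihilated by $L^\top$.

In the second identity, take $M=xa^\top$ with $x^\top Sx\ne0$. Then $L^\top\mathcal I$ contains every $aa^\top$, and hence all of $\mathrm{Sym}_q$. Therefore $\dim\mathcal I\ge qd+\binom{q+1}2$. ∎

### A.2. Proof of Lemma 2

Put $r=r(q,s)$ and $\ell=\binom{q+1}2+qr+s$. The claimed bound is $\min\{(q+1)(q+s),\ell\}$. Since $r$ is minimal and $s\le r-2$,
$$q+s\ge\binom{r-1}2+1,\qquad q\ge\binom{r-2}2+1. \tag{2}$$

Take a generic $L$ and a basis of the stress space with entries in $\mathbb Q(L)$. Let $S$ be a combination of this basis whose coefficients are algebraically independent over $\mathbb Q(L)$. The support of $S$ contains that of every stress. We replace $H$ by this support and delete isolated vertices.

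Let $H$ now have $k$ edges and $n=q+h$ vertices. Each row of $S$ is a nontrivial linear relation among the rows of $L$, so every degree is at least $q+1$. Let $\rho$ be the rank of $S$. The zero diagonal and the equation $SL=0$ give $2\le\rho\le h$.

**Step 1: The extreme ranks.** If $\rho\ge r$, then Lemma 1 gives $k\ge\ell$.

If $\rho=2$, then $S$ is indefinite, so $S=xy^\top+yx^\top$. The zero diagonal forces $x$ and $y$ to have disjoint supports. Thus $H=K_{q+a,q+b}$ with $1\le a\le b$. Its stress space has dimension $ab$, so $ab\ge s$. If $a=1$, then $k\ge(q+1)(q+s)$. If $a\ge2$, then $k\ge q^2+4q+s\ge\ell$, because (2) implies $q\ge2r-7$.

From now on, $3\le\rho\le r-1$. Set
$$\sigma=\rho-2\ge1,\qquad \kappa=h-\rho,\qquad E=\binom h2-q-s.$$

**Step 2: A cost for each vertex.** We have $\mathrm{td}(L,S)\ge nq+s$. The columns of $L$ lie in $\ker S$, so $\mathrm{td}(L\mid S)\le q(n-\rho)$. Hence $\mathrm{td}(S)\ge q\rho+s$.

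Choose an invertible principal submatrix $S_{II}$ of order $\rho$. Choose also a $\rho\times\rho$ matrix $g$ whose entries are algebraically independent over $\mathbb Q(S)$. Put
$$R=S_{\cdot I}S_{II}^{-1}g,\qquad J=g^{-1}S_{II}g^{-\top}.$$
Then $S=RJR^\top$, and the rows of $R$ indexed by $I$ form $g$. Therefore $\mathrm{td}(R,J)\ge q\rho+s+\rho^2$. As $J$ is symmetric,
$$\mathrm{td}(R\mid J)\ge q\rho+s+\binom\rho2. \tag{3}$$

Let $v_1,\dots,v_n$ be the rows of $R$, which are all nonzero. Orthogonality below refers to the nondegenerate form $J$. Let $\bar H$ be the complement of $H$, with $e=\binom n2-k$ edges. In Steps 2–4, "neighbor" means neighbor in $\bar H$. Each $v_i$ is orthogonal to itself and to the vectors of its neighbors.

We reveal these vectors one at a time, in the spirit of Lovász et al. (1989). For any ordering of the vertices, define the cost
$$c_i=\rho-1-\mathrm{td}(v_i\mid J,v_1,\dots,v_{i-1})\ \ge0 .$$
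The total cost $c=\sum_ic_i$ does not depend on the ordering. By (3),
$$0\le c\le n(\rho-1)-q\rho-s-\binom\rho2=E-\binom{\kappa+1}2. \tag{4}$$

We use two facts about costs.

- **(F1)** Suppose that $v_i$ is orthogonal to a $t$-dimensional space $T$ spanned by earlier vectors. Then $c_i\ge t$, unless the form vanishes on $T^\perp$. In that exceptional case, $c_i\ge t-1$ and $T^\perp\subseteq T$, so $v_i\in T$ and $\rho\le2t$. In particular, since $\rho\ge3$, orthogonality to any earlier vector gives $c_i\ge1$.
- **(F2)** If $v_i$ lies in the span of at most $t$ earlier vectors, then $c_i\ge\rho-1-t$.

By (4), $E\ge0$, and so (2) gives $h=r+j$ for some $j\ge0$. Then $\kappa\ge j+1$. Direct substitution and (2) give
$$k=\ell+jq+E-e,\qquad E\le(j+1)\Big(r-1+\frac j2\Big)-1. \tag{5}$$

**Step 3: The case $j=0$.** Here (4) and (5) give $c\le E-1$ and $c\le r-2-\kappa=\sigma$. We show that $e\le c+1$, which yields $k\ge\ell$.

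Suppose first that the vectors of each vertex and its neighbors are linearly independent. By (F1), each vertex $i$ has at most $c_i$ earlier neighbors, so $e\le c$.

Otherwise, begin the ordering at a vertex where independence fails, and list its neighbors until the first dependence occurs. Say that $v_1,\dots,v_t$ are independent and that $v_{t+1}$ lies in their span. By (F1) and (F2), these vertices cost at least
$$(t-1)+(\rho-1-t)=\sigma .$$
Every later vertex therefore has cost zero, and so has no earlier neighbor. By (F1), a vertex $i\le t$ has at most $c_i$ earlier neighbors, and vertex $t+1$ has at most $c_{t+1}+1$. Thus $e\le c+1$.

**Step 4: Bounding edges by cost.** We claim that if all degrees of $\bar H$ are at most $\Delta$, then
$$\sigma e\le(\Delta+\sigma-1)\,c. \tag{6}$$
Let $d_i=\sum_a(\sigma-c_i-c_a)$, where $a$ runs over the earlier neighbors of $i$. Since $\sigma e-\Delta c\le\sum_id_i$, it suffices to prove $d_i\le(\sigma-1)c_i$.

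Let $T$ be the span of the vectors of these neighbors, and let $t=\dim T$. Select a basis of $T$ greedily along the ordering. A neighbor $a$ outside the basis has $c_a\ge\rho-1-t$ by (F2), while $c_i\ge t-1$ by (F1). Its term in $d_i$ is therefore at most zero. Hence
$$d_i\le t(\sigma-c_i)-\sum_{a\text{ in the basis}}c_a .$$
If $t\le c_i$, the claim follows.

Otherwise we are in the exceptional case of (F1), with $t=c_i+1$ and $1\le\sigma\le2c_i$. Then
$$t(\sigma-c_i)=(\sigma-1)c_i+(\sigma-c_i^2).$$
The last bracket is positive only when $c_i=1$ and $\sigma=2$, and it then equals 1. In that case $\rho=4$ and $t=2$, so $T=T^\perp$. The two basis vectors are thus orthogonal, and the later one has cost at least 1. This proves (6).

**Step 5: The case $j\ge1$.** Suppose that $H$ has minimum degree at least $q+\delta$, where $\delta\in\{1,2\}$, and that $h\le q+s+1$. We verify both conditions in the cases below. By (4),
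$$c\le\binom{h-1}2-\binom{\kappa+1}2=\sigma\Big(\kappa+\frac{\sigma+1}2\Big).$$
Apply (6) with $\Delta=h-1-\delta$. Since $\kappa\ge2\ge\delta$,
$$
\begin{aligned}
e&\le2c+(\kappa-\delta)\frac c\sigma\\
&\le2E-\kappa(\kappa+1)+(\kappa-\delta)\Big(\kappa+\frac{\sigma+1}2\Big)\\
&=2E-\delta(\delta+1)+\tfrac12(\kappa-\delta)(\sigma-2\delta-1).
\end{aligned}
$$
The last two factors sum to $h-3\delta-3$, and the first is nonnegative. By (5), it follows that
$$k-\ell\ \ge\ \psi(j):=(j+1)q+s-\binom{r+j}2+\delta(\delta+1)-\frac{(r+j-3\delta-3)_+^2}8. \tag{7}$$
The function $\psi$ is concave, so on an interval it suffices to check the endpoints.

*Case $s=1$.* Take $\delta=1$. If $h>q+2$, the minimum degree gives $k>(q+1)^2$. Otherwise (7) applies, with $1\le j\le j^*=q+2-r$.

At the right endpoint,
$$\ell+\psi(j^*)=(q+1)^2+2-(q-4)_+^2/8 .$$
For $q\le7$, this exceeds $(q+1)^2$. For $q\ge8$, it gives $\psi(j^*)=q(3q+20-8r)/8$. This is nonnegative: directly if $r\le5$, and by $2q\ge(r-1)(r-2)$ if $r\ge6$.

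If $j^*>1$, then $q\ge r\ge4$, and we must also check
$$\psi(1)=2q+3-\binom{r+1}2-(r-5)_+^2/8 .$$
For $r=4$, this equals $2q-7>0$. For $r\ge5$, it is at least $(r-2)(r-5)/2-(r-5)^2/8\ge0$ by (2).

Thus $k\ge\ell$ or $k>(q+1)^2$, which proves the bound for $s=1$. For $q=1,2,3,4,6$, we have $\ell=5,10,19,27,52$, and each exceeds $(q+1)^2$. Equality can then arise only in Step 1, with $a=b=1$. This proves the last assertion of the lemma.

*Case $s\ge2$.* We use induction on $s$. Since $r(q,s-1)\ge r-1$, the lemma applies to $s-1$, and $\nu(q,s)\le\nu(q,s-1)+q$.

Suppose that some vertex has degree $q+1$. Its row in any stress lies in a fixed one-dimensional space, so deleting it leaves a graph that carries $s-1$ stresses. Then
$$k\ge(q+1)+\nu(q,s-1)+(s-1)\ge\nu(q,s)+s.$$

We may therefore take $\delta=2$. Suppose that $k<\ell$. Then $(q+h)(q+2)<2\ell$, which gives
$$q(r-1-j)>2(h-s)\ge2(j+2). \tag{8}$$
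In particular, $j\le r-2$. If $h\ge q+s+2$, then (8) and (2) give $h\le2r-4<\binom{r-1}2+3\le q+s+2$, a contradiction. So (7) applies. By the bound on $E$ in (5),
$$\psi(j)\ge jq-(j+1)(r-1+j/2)+7-(r+j-9)_+^2/8 .$$

If $j=r-2$, then (8) gives $q>2r$, and so $2\psi(j)\ge r^2-r+10-(r-11/2)_+^2>0$.

Otherwise $1\le j\le r-3$. Put $x=r-5$, an integer with $x\ge-1$. The second inequality in (2) gives
$$2\psi(1)\ge r^2-9r+24-(r-8)_+^2/4>0,\qquad 2\psi(r-3)\ge x^3+4x^2-x-(x-1)_+^2\ge0 .$$
In all cases $\psi(j)\ge0$, which contradicts $k<\ell$. ∎

### A.3. Proof of Theorem 1

The map $(B,\Omega)\mapsto\Gamma$ has injective differential, because triangular factorization gives a smooth left inverse. Hence $S\mapsto\langle S,d\Gamma\rangle$ maps $\mathrm{Sym}_m$ onto the covectors in $(B,\Omega)$, with kernel of dimension $\mu=\mu(\mathcal G)$. For an $s$-dimensional space $\mathcal D$ of covectors, let
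$$\mathcal S(B,\Omega,\mathcal D)=\{S\in\mathrm{Sym}_m:\langle S,d\Gamma\rangle\in\mathcal D\}.$$
This space has dimension $\mu+s$ and depends continuously on its arguments. At $B=0$ and $\Omega=I$,
$$\langle S,d\Gamma\rangle=\sum_iS_{ii}\,d\Omega_{ii}+2\sum_{j\to i}S_{ij}\,dB_{ij}. \tag{9}$$

Let $f(B)$ be an identifiable polynomial. Near a.e. $\theta$, the map $\Sigma$ has constant rank and $f$ is locally constant on the fiber through $\theta$. Thus $df$ vanishes on $\ker d\Sigma$, so $df=\langle S,d\Sigma\rangle$ for some $S\in\mathrm{Sym}_m$. Since $f$ does not depend on $L$, equation (1) gives
$$SL=0,\qquad\langle S,d\Gamma\rangle=df. \tag{10}$$

**Part (a).** Let $f_1,\dots,f_s$ be the effects. The matrix $(\partial f_k/\partial\beta_i)_{i,k\le s}$ is the identity for direct effects and a principal submatrix of $A$ for total effects. In both cases it is invertible. Let $\mathcal D$ be the span of the $df_k$, and let $S_k$ satisfy (10) for $f_k$.

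Suppose first that $r(q,s)\ge s+2$. For a.e. $\theta$, the members of $\mathcal S(B,\Omega,\mathcal D)$ that annihilate $L$ form a space of dimension at least $s$. Kernel dimension cannot drop in a limit, so this holds for every $\theta$. At $B=0$, we have $df_k=d\beta_k$. By (9), the graph $H(\mathcal G)$ with the pairs $X_1Y,\dots,X_sY$ added carries $s$ stresses. Lemma 2 gives $\mu\ge\nu(q,s)$.

Suppose now that $r(q,s)=s+1$. Let $\mathbf e_m$ be the coordinate vector of $Y$. Since $Y$ has no children, evaluating (10) in the directions $\beta_i$ and $\Omega_{mm}$ gives
$$2(\Gamma S_k\mathbf e_m)_i=\partial f_k/\partial\beta_i,\qquad (S_k)_{mm}=0 .$$
So the $s$ vectors $S_k\mathbf e_m$ are independent and have last coordinate zero. By symmetry, some column of $S_1$ has a nonzero last coordinate. For a.e. $\theta$, Lemma 1 therefore applies with $d\ge s+1$ and $\dim\mathcal N\ge s$. It gives $\mu\ge q(s+1)+\binom{q+1}2\ge\nu(q,s)$.

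**Part (c).** Let $f$ be nonconstant and identifiable. Choose $B_n\to0$ such that $df(B_n)\ne0$ and the lines $\mathbb R\,df(B_n)$ converge. Let $\mathcal S_H$ be the space of symmetric matrices supported on $H(\mathcal G)$. Passing to the limit as in part (a), we find that every $L$ is annihilated by a nonzero member of $\mathcal S_H+\mathbb RD$. Here $D\ne0$ is a fixed symmetric matrix supported on the edges of $\mathcal G$.

Choose $a,b$ with $D_{ab}\ne0$. Let $T$ be diagonal, with entries 1 at $a,b$ and $t>0$ elsewhere. The space
$$T(\mathcal S_H+\mathbb RD)T=\mathcal S_H+\mathbb R\,TDT$$
has the same annihilation property, and so does its limit as $t\to0$. Thus $H(\mathcal G)$ with the pair $ab$ added carries a stress. Lemma 2 gives $\mu\ge\nu(q,1)$.

**Part (b).** We attain each of the two terms in $\nu(q,s)$.

*The proximal design.* Let $\mathbf T=(X_1,\dots,X_s)$ and $|\mathbf Z|=|\mathbf W|=q$. Take complete DAGs on $(\mathbf Z,\mathbf T)$ and on $(\mathbf W,Y)$, in these orders, and add the edges $\mathbf T\to Y$. Then $\mu=q(q+s+1)$.

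For a.e. $\theta$, there is a $\gamma$ such that $Y-\beta_{\mathbf T}^\top\mathbf T-\gamma^\top\mathbf W$ involves only the noises of $\mathbf W$ and $Y$. Therefore
$$\Sigma_{\mathbf T\cup\mathbf Z,\,Y}=\Sigma_{\mathbf T\cup\mathbf Z,\,\mathbf T\cup\mathbf W}\binom{\beta_{\mathbf T}}{\gamma}.$$
The square matrix is the identity at $B=0$, $\Omega=I$, $L_{\mathbf Z}=L_{\mathbf W}=I$ and $L_{\mathbf T}=0$. It is thus invertible for a.e. $\theta$, which identifies $\beta_{\mathbf T}$. For $s=1$, this is the estimator of Xie et al. (2024), and $\tau_1=\beta_1$.

*The second design.* Let $r=r(q,s)$ and $m=q+r$. For vectors $u,v$, write $u\odot v=uv^\top+vu^\top$. Let $u_1,\dots,u_{r-1},u_m$ be a basis of $\mathbb R^r$. The squares $u\odot u$ span $\mathrm{Sym}_r$, and we have $s\le r-1$ and $m+s\le\binom{r+1}2$. So we can choose the remaining $u_i$ to make the matrices
$$u_i\odot u_i\quad(i\le m),\qquad u_i\odot u_m\quad(i\le s)$$
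linearly independent. Extend them to a basis of $\mathrm{Sym}_r$ with further products $u_i\odot u_j$. For $i<j$, put an edge $i\to j$ whenever $u_i\odot u_j$ is in this basis. Then
$$\mu=\binom{m+1}2-\binom{r+1}2=\binom{q+1}2+qr .$$

Let $P=[u_1\cdots u_m]$, and let the columns of $L$ span $\ker P$. At $(0,I,L)$, the equation $d\Sigma=0$ implies $P\,d\Gamma\,P^\top=0$, and hence $dB=d\Omega=0$.

The differential of $L\mapsto LL^\top$ has its maximal rank at this $L$. So the rank of $d\Sigma$ here is the sum of the largest possible ranks of its $(B,\Omega)$ block and its $L$ block. The same is then true at generic points, where $d\Sigma=0$ again forces $dB=0$. By the Jacobian criterion, every entry of $B$ is algebraic over the field $\mathbb R(\Sigma)$. Thus all effects are identifiable. ∎

### A.4. Proof of Corollary 1

The proximal design is optimal exactly when $r(q,s)\ge s+(q+1)/2$. This always holds for $q=1$. For $q\ge2$, put $a=\lfloor q/2\rfloor$. The condition becomes $\binom{s+a}2-s<q$, and the left side increases with $s$.

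For $s=1,2,3$, the left side equals $(a^2+a-2)/2$, $(a^2+3a-2)/2$ and $a(a+5)/2$. The solutions are, respectively, $q\le7$, $q\in\{2,3,5\}$, and none.

For the last claim, the proof of Theorem 1(a) shows that $H(\mathcal G)$ with $X_1Y$ added carries a stress. This graph has $(q+1)^2$ edges. By Lemma 2, its edges form $K_{q+1,q+1}$, with $X_1$ and $Y$ on opposite sides. ∎

### A.5. Proof of Proposition 1

Suppose that $\det\Sigma_{\mathbf A,\mathbf B}$ vanishes identically. Put $\mathbf A'=\mathbf A\setminus\mathbf B$ and $\mathbf B'=\mathbf B\setminus\mathbf A$, both of size $t$.

Assume that the edges of $\mathcal G$ between $\mathbf A'$ and $\mathbf B'$ contain a matching of size $(t-q)_+$. Give these edges coefficient 1 and all other edges coefficient 0, and take $\Omega=I$. Pair the unmatched vertices of $\mathbf A'$ with those of $\mathbf B'$. Use the indicator vectors of these at most $q$ pairs as the nonzero columns of $L$. Then $\Sigma_{\mathbf A,\mathbf B}$ is a permutation matrix, a contradiction.

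By König's theorem, at most $t-q-1$ vertices therefore cover all edges between $\mathbf A'$ and $\mathbf B'$. Each side has at least $q+1$ uncovered vertices, and these give a copy of $K_{q+1,q+1}$ in $H(\mathcal G)$.

Conversely, delete $X_1\to Y$ from the proximal design with $s=1$. Then $\mu=(q+1)^2$, and $\Sigma_{\{X_1\}\cup\mathbf Z,\{Y\}\cup\mathbf W}$ has rank at most $q$. Consider the procedure that returns 0 if this matrix is singular and NA otherwise.

To check soundness, take any DAG. If it has no directed path from $X_1$ to $Y$, then $\tau_1=0$. If it has one, then $\Gamma_{1m}$ is a nonzero polynomial. Set $L_{\mathbf Z}=L_{\mathbf W}=xI$, and set all other rows of $L$ to zero. The coefficient of $x^{2q}$ in the determinant is then $\Gamma_{1m}$. So the procedure returns NA for a.e. parameter. ∎

### A.6. Proof of Lemma 3

Let $\mathcal E\subseteq\mathrm{Sym}_m$ consist of the matrices supported on the diagonal and the edges of $\mathcal G$. For this graph, $\Gamma\in\mathcal E$. Consider two properties of a matrix $P=[u_1\cdots u_m]\in\mathbb R^{r\times m}$:

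1. The map $M\mapsto PMP^\top$ is injective on $\mathcal E$.
2. For some invertible $J\in\mathrm{Sym}_r$, the matrix $P^\top JP$ is orthogonal to $\mathcal E$.

We first construct one such $P$. Let $J$ be block diagonal with blocks of orders $r-2$ and $2$, each having zeros on the diagonal and ones elsewhere. Since $r\ge4$, this matrix is invertible and indefinite. Let $u_1,\dots,u_e$ be the first $e$ coordinate vectors, and let $u_m$ be the last. Their squares and the products $u_i\odot u_m$ for $i\le e$ are independent and orthogonal to $J$.

A quadratic form that vanishes on the null cone of an indefinite form is a multiple of that form. Hence the squares of the null vectors of $J$ span the hyperplane $J^\perp\subset\mathrm{Sym}_r$. Since $m+e<\binom{r+1}2$, we can choose the remaining $u_i$ on this cone so that Property 1 holds. Property 2 holds by construction.

Where Property 1 holds, Cramer's rule gives a basis for the solutions $J$ that is rational in $P$. Both properties therefore hold wherever a certain nonzero polynomial over $\mathbb Q$ does not vanish, and in particular at every generic $P$. They are also invariant under invertible row operations.

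Now let $\theta$ be generic for $\mathcal G$. Split $L$ into its first $r$ rows $L_1$ and its last $q$ rows $L_2$. Put $Q=-L_1L_2^{-1}$ and $P=[I_r\ \ Q]$. Then $PL=0$. As $Q$ is generic, $P$ is row equivalent to a generic matrix and has both properties. Put $S=P^\top JP$, with $J$ as in Property 2, so that $\ker S=\ker P$.

Let $\theta'$ be a generic parameter of any DAG with the same covariance:
$$\Gamma+LL^\top=\Gamma'+L'L'^\top .$$
We show that $\Gamma'=\Gamma$ by adapting the stress argument of Connelly (2005). Choose a derivation $\partial$ that vanishes on $B'$ and $\Omega'$ and takes arbitrary prescribed values on $L'$. Since $\partial\Gamma\in\mathcal E$ and $SL=0$,
$$0=\langle S,\partial\Sigma\rangle=2\langle SL',\partial L'\rangle .$$
As $\partial L'$ is arbitrary, $SL'=0$. Hence $PL'=0$ and $Q=-L_1'L_2'^{-1}$. In particular, $\partial Q$ can be prescribed arbitrarily.

Let $D=\Gamma'-\Gamma=LL^\top-L'L'^\top$. Then $PD=0$, and applying $\partial$ gives
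$$(\partial P)D=P\,\partial\Gamma .$$
Multiplying on the right by $P^\top$ yields $P(\partial\Gamma)P^\top=0$, so $\partial\Gamma=0$ by Property 1. Thus $[0\ \ \partial Q]\,D=0$ for every $\partial Q$, and the last $q$ rows of $D$ vanish. Together with $PD=0$, this gives $D=0$.

The treatment block of $\Gamma'=\Gamma$ is diagonal. By uniqueness of triangular factorization, all coefficients among the treatments in $\theta'$ are zero. Both models therefore have the total effects $\Gamma_{\mathbf X,\mathbf X}^{-1}\Gamma_{\mathbf X,Y}$, where $\mathbf X=(X_1,\dots,X_p)$.

Define a procedure that returns $\tau_k(\theta)$ if its input is $\Sigma(\theta)$ for a generic parameter $\theta$ of $\mathcal G$, and NA otherwise. By the above, it is well defined and sound. It returns a number for a.e. parameter of $\mathcal G$. ∎

### A.7. Proof of Theorem 2

**Part (a).** By Lemma 2, there is an $L$ for which $H(\mathcal G)$ has no nonzero stress. By (1) and (9), the orthogonal complement of the image of $d\Sigma$ at $(0,I,L)$ is exactly the stress space. So $d\Sigma$ is onto $\mathrm{Sym}_m$ at this point, and hence at a.e. parameter. Preimages of null sets under $\Sigma$ are therefore null. It remains to show that a sound procedure returns NA for a.e. positive definite matrix.

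Consider the complete DAG in the order $X_1,\dots,X_p,Y$. For this graph, $(B,\Omega)\mapsto\Gamma$ is a diffeomorphism onto the positive definite cone. We can thus use $(\Sigma,L)$, with $\Sigma-LL^\top$ positive definite, as coordinates. By soundness and Fubini's theorem, for a.e. $\Sigma$ the output is either NA or equal to $\tau_k(\Sigma-LL^\top)$ for a.e. admissible $L$.

The gradient of $\tau_k$ with respect to $\Gamma$ never vanishes, because $\partial\tau_k/\partial\beta_k=1$. Hence some vector $x$ has $x^\top\nabla\tau_k(\Sigma)\,x\ne0$. Taking $L=[tx\ \,0\cdots0]$ with small $t$ shows that the continuous function $L\mapsto\tau_k(\Sigma-LL^\top)$ is not constant. The output must therefore be NA.

**Parts (b) and (c).** For $q\le6$, we have $\nu(q,1)+1=(q+1)^2$, and Proposition 1 applies.

For $q\ge7$, let $r=r(q,1)\ge5$. Then $\nu(q,1)=\binom{q+1}2+qr$, directly for $q=7$ and by Corollary 1 for $q\ge8$. Put $e=\binom r2-q-1$. Minimality of $r$ gives $0\le e\le r-2$. Lemma 3 applies, and
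$$\mu=\binom{q+r}2-e=\nu(q,1)+1 .$$
If $e\ge1$, then $\tau_1\ne0$ for a.e. parameter.

Finally, $e=0$ exactly when $q+1$ is triangular. In that case, apply Lemma 3 with $r+1$ in place of $r$ and with $r-1$ edges. This certifies a nonzero effect with
$$\binom{q+r+1}2-(r-1)=\nu(q,1)+q+2$$
restrictions. ∎
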